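# How Many Policies Does It Take to Adapt to Unknown Corruption in Offline Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen, Zhu and Sun (2021) showed that an offline learner with partial coverage cannot adapt to an unknown contamination level $\epsilon$. Their learner returns one policy. We ask how many policies a learner must return so that one of them is good.

In linear MDPs of dimension $d$ the answer is exactly $d$. Let $\kappa$ be the relative condition number of the comparator and $H$ the horizon. With one policy, the minimax gap tends to $H(1-1/d)^d$ as $\kappa\epsilon\to0$. With $L<d$ policies it tends to $\Theta(H(1/L-1/d))$. With $d$ policies it vanishes at rate $(\kappa\epsilon)^{1/3}$.

For $d\ge3$, exactly $m(d-1)+1$ policies are needed for the exponent $(2^m-1)/(2^{m+1}-1)$, and no list of that size has a better exponent. Recovering the known-$\epsilon$ rate $\sqrt{\kappa\epsilon}$ from $N$ samples takes $(1+o(1))(d-1)\log_2\log N$ policies. The upper bounds come from least-squares value iteration with a spectral cutoff and a bonus that is superlinear in the uncertainty.

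## 1 Introduction

Offline reinforcement learning (RL) learns a policy from logged transitions. When the log covers only part of the state-action space, the usual remedy is pessimism: the learner subtracts a bonus that dominates its estimation error (Jin et al., 2021). If an adversary has rewritten an $\epsilon$ fraction of the log, that error depends on $\epsilon$, and the victim of an attack rarely knows its size.

Existing guarantees under partial coverage take this size as an input. Zhang et al. (2021) use $\epsilon$ in their bonus and obtain a corruption error of $\tilde O(H^2d\sqrt{\kappa\epsilon})$ in linear MDPs. Ye et al. (2023) treat general function classes given a known corruption budget, and tune the corresponding parameter in experiments. Tran et al. (2026) treat sparse linear MDPs and regularize with $\epsilon$. Online learners can do without this knowledge (Lykouris et al., 2019; Wei et al., 2022). Offline learners cannot: by Theorem 3.4 of Zhang et al. (2021), any learner that is consistent on clean data suffers a constant gap on some corrupted two-armed bandit.

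In practice, one trains several policies and compares them in a small trial. Each policy tried has a cost, so their number matters (Kurenkov and Kolesnikov, 2022). The obvious sweep over $\epsilon\in\{0,1/N,2/N,4/N,\dots\}$ uses about $\log_2N$ policies. It leaves open whether a bounded number can suffice. Lists also appear in list-decodable learning (Charikar et al., 2017), where most of the data is bad, and in list-replicable learning (Dixon et al., 2023). Here almost all of the data is good, and the list only has to make up for not knowing $\epsilon$. This leads to our question:

*How many policies must an offline learner return, without knowing $\epsilon$, so that the best of them competes with every policy the clean data covers?*

Our contributions are as follows.

1. For every list size $L<d$ we determine the exact error floor (Theorem 3.1). For one policy it is $H(1-1/d)^d<H/e$, which quantifies the impossibility theorem above.
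2. We give a polynomial-time algorithm whose $d$ policies achieve error of order $(\kappa\epsilon)^{1/3}$. With $m(d-1)+1$ policies its exponent is
$$\alpha_m=\frac{2^m-1}{2^{m+1}-1}=\frac13,\ \frac37,\ \frac7{15},\ \dots$$
(Theorem 3.2). The statistical error is $\tilde O(\sqrt{\kappa/N})$ for every $m$.
3. For $d\ge3$ we prove that both the list size $m(d-1)+1$ and the exponent $\alpha_m$ are optimal (Theorem 3.3).
4. For fixed $d\geq 3$, the known-$\epsilon$ rate takes $(1+o(1))(d-1)\log_2\log N$ policies (Corollary 3.1). As a function of $N$, this is exponentially fewer than the obvious sweep.

## 2 Preliminaries

We use the model of Zhang et al. (2021), with bounded rewards.

**Environment.** An episodic MDP has states $\mathcal S$, finitely many actions $\mathcal A$, transition kernel $P$, random rewards in $[0,1]$ with mean $r$, horizon $H$ and initial distribution $\mu_0$. Policies are Markov and may be randomized. We write $J(\pi)$ for the expected total reward, $d^\pi$ for the state-action distribution averaged over the $H$ steps, and
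$$(\mathbb BV)(s,a)=r(s,a)+\mathbb E_{s'\sim P(\cdot|s,a)}V(s').$$

**Assumption 2.1 (Linear MDP).** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$, we have $r=\phi^\top\theta$ and $P(\cdot|s,a)=\phi(s,a)^\top\mu(\cdot)$. Here $\|\theta\|\le\sqrt d$, and $\|\int f\,d\mu\|\le\sqrt d\,\|f\|_\infty$ for all bounded $f$.

**Clean data collection.** The clean tuples $(\tilde s_i,\tilde a_i,\tilde r_i,\tilde s'_i)$, $i\le N$, are i.i.d. transitions of the MDP with $(\tilde s_i,\tilde a_i)\sim\nu$. Put $\Sigma_\nu=\mathbb E_\nu[\phi\phi^\top]$. The *relative condition number* of a comparator $\tilde\pi$ is the least $\kappa$ with $\mathbb E_{d^{\tilde\pi}}[\phi\phi^\top]\preceq\kappa\Sigma_\nu$. We consider comparators with $\kappa<\infty$.

**Contamination model.**

**Assumption 2.2 ($\epsilon$-contamination).** An adversary sees the clean data and replaces at most $\epsilon N$ tuples by arbitrary elements of $\mathcal S\times\mathcal A\times[0,1]\times\mathcal S$. The learner receives the result, $D=\{(s_i,a_i,r_i,s_i')\}_{i\le N}$.

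Restricting corrupted rewards to $[0,1]$ loses nothing, since the learner can clip them.

**List learners.** A learner with list size $L$ maps $\phi$, $H$ and $D$ to a set $\mathcal L$ of at most $L$ policies. It may be randomized. It is told neither $\epsilon$ nor $\kappa$. Its gap is
$$\mathrm{SubOpt}(\mathcal L,\tilde\pi)=J(\tilde\pi)-\max_{\pi\in\mathcal L}J(\pi).$$
An *instance* consists of an MDP, $\nu$, $\epsilon$ and $\tilde\pi$. We let $\mathrm{Risk}_N$ be the supremum of the expected gap over adversaries. For fixed $d$ and $H$, a learner *has exponent $\alpha$* if there is a constant $C$ such that
$$\limsup_{N\to\infty}\mathrm{Risk}_N\le C(\kappa\epsilon)^\alpha\quad\text{on every instance.}$$

## 3 Algorithms and Main Results

Write $\phi_i=\phi(s_i,a_i)$. Let $\hat\Sigma=\frac1N\sum_i\phi_i\phi_i^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $b_1,\dots,b_d$. Set
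$$\beta=2H\sqrt d,\qquad \zeta=\frac{C_0\,d\log(2dHN/\delta)}{N},$$
where $C_0$ is a large absolute constant. For each $j$ with $\lambda_j\ge\zeta$, define
$$\Lambda_j^\dagger=\sum_{i\le j}\lambda_i^{-1}b_ib_i^\top,\qquad \Pi_j=\sum_{i>j}b_ib_i^\top,$$
and the following two functions of $(s,a)$:
$$Z_j=\|\Pi_j\phi\|+\sqrt\zeta\,\|\phi\|_{\Lambda_j^\dagger},\qquad T_j=\lambda_j\|\Lambda_j^\dagger\phi\|\in[0,1].$$
The function $Z_j$ accounts for the discarded directions and for sampling noise. The function $T_j$ measures sensitivity to corruption in the retained directions.

Given an integer $m\ge1$, let $z_\ell=(1-2^{-\ell})/(1-2^{-m})$ for $0\le\ell\le m$. Then
$$z_0=0,\qquad \tfrac12<z_1<\dots<z_m=1,\qquad 1+2z_{\ell+1}-z_\ell=1/\alpha_m.\tag{1}$$

> **Algorithm 1: Spectral List Value Iteration**
>
> Input: $D$, $m$, $\delta$.
>
> For each $j$ with $\lambda_j\ge\zeta$ and each $\ell\in\{0,\dots,m-1\}$, using only $\ell=0$ when $j=1$:
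>
> 1. Set $\Gamma=\beta Z_j$ if $\ell=0$, and $\Gamma=\beta\big(Z_j+T_j^{1/z_\ell}\big)$ otherwise. Set $\hat V_{H+1}=0$.
> 2. For $h=H,\dots,1$:
>    - set $\hat w_h=\Lambda_j^\dagger\,\frac1N\sum_i\phi_i\,\big(r_i+\hat V_{h+1}(s_i')\big)$;
>    - set $\hat Q_h=\phi^\top\hat w_h-\Gamma$, clipped to $[0,H-h+1]$;
>    - set $\hat V_h(s)=\max_a\hat Q_h(s,a)$.
> 3. Let $\pi_{j,\ell}$ be greedy with respect to $\hat Q_1,\dots,\hat Q_H$.
>
> Output all the policies $\pi_{j,\ell}$, or an arbitrary policy if there are none.

The list has at most $m(d-1)+1$ members. We first determine what happens with fewer than $d$ policies, and then analyze the full list.

### 3.1 Minimax Error of Short Lists

For $1\le L<d$, define
$$c(d,L)=\max_{0\le v_1\le\dots\le v_d\le1}\ \min_{G}\ \max_{j\le d}\ \Big(v_j-\mathbb E\max\{v_i:i\in G,\ i\le j\}\Big).\tag{2}$$
The minimum is over random subsets $G\subseteq[d]$ with at most $L$ elements, and $\max\emptyset=0$.

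**Theorem 3.1 (Exact floor).** *Let $1\le L<d$, and let $\mu_0$ be known to the learner.*

*(a) For every learner with list size $L$ and every $x\in(0,1]$, some instance with $\kappa\epsilon=x$ has*
$$\limsup_N\mathrm{Risk}_N\ge H\big(c(d,L)-x/2\big).$$

*(b) There is a learner with list size $L$ such that, on every instance,*
$$\mathrm{Risk}_N\le Hc(d,L)+O\big(H^2\sqrt d\,(d\kappa\epsilon)^{1/3}\big)+\tilde O\big(H^2d^{3/2}\sqrt{\kappa/N}\big).$$

*(c) We have $c(d,1)=(1-1/d)^d$, and*
$$\frac14\Big(\frac1L-\frac1d\Big)\le c(d,L)\le\frac1L-\frac1d.$$

The proof is in Appendix C. For the idea, take $d$ arms, each logged far less often than the previous one, with apparent rewards $v_1\le\dots\le v_d$. For any $j$, the first $j$ arms could be genuine and the rest fabricated, at a cost that is negligible next to the coverage of arm $j$. The learner must guess where the truth ends.

**Remark 3.1 (Posted prices).** In (2) the learner resembles a seller who posts prices to a buyer of unknown valuation $v_j$. The limit $1/e$ of $c(d,1)$ is the minimax regret in that pricing problem (Bergemann and Schlag, 2008). The version with several prices is a discrete relative of the inspection game of Diamond (1982). What is new is that this game governs all linear MDPs, with the dimension as the number of possible valuations.

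### 3.2 Robust Learning with $d$ or More Policies

**Theorem 3.2 (Upper bound).** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$ over the clean data, the following holds for every $\epsilon$, every adversary and every comparator $\tilde\pi$. The output of Algorithm 1 satisfies*
$$\mathrm{SubOpt}(\mathcal L,\tilde\pi)\le16H^2\sqrt d\,\max\Big\{(9d\kappa\epsilon)^{\alpha_m},\ \sqrt{9d\kappa\zeta}\Big\}.$$

The second term contributes $\tilde O(H^2d^{3/2}\sqrt{\kappa/N})$. The algorithm needs no robust regression oracle and does not use $\mu_0$.

The proof is in Appendix B. Suppose we trust the eigendirections above a threshold $\lambda$ and fully penalize the others. Corruption biases the trusted directions by about $\epsilon/\lambda$. The penalty costs the comparator about $\sqrt{\kappa\lambda}$. These balance at $(\kappa\epsilon)^{1/3}$. The balancing threshold is unknown, but only $d$ nonzero subspaces can result from it. This gives the case $m=1$.

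**Remark 3.2 (Superlinear bonus).** The bias at $(s,a)$ is proportional to $uT_j(s,a)$, where $u=\epsilon/\lambda_j$ is unknown. This is a truncated form of the bonus $\epsilon\|\phi\|_{\Lambda^{-2}}$ of Lykouris et al. (2019), which Zhang et al. (2021) observed to blow up under poor coverage. The spectral cutoff removes the blow-up. Young's inequality,
$$uT\le T^{1/z}+u^{1/(1-z)},$$
then splits the bias into a computable bonus and an unknown constant that is the same for all actions. Each value of $z$ is efficient on a range of $u$, and (1) makes these ranges meet. The sequence $z_\ell$ also appears in the minimax grid for batched bandits (Perchet et al., 2016).

**Remark 3.3 (Inverse problems).** Spectral cutoff is a classical regularizer (Engl et al., 1996). In that literature, the impossibility of choosing one regularization parameter without knowing the noise level goes back to Bakushinskii (1984).

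### 3.3 Optimality of the List Sizes

**Theorem 3.3 (Lower bound).** *Let $d\ge3$, $H\ge1$ and $m\ge1$.*

*(a) No learner with list size $L\le m(d-1)$ has exponent $\alpha_m$.*

*(b) No learner with list size $L<(m+1)(d-1)$ has an exponent larger than $\alpha_m$.*

Thus $m(d-1)+1$ is the least list size that has exponent $\alpha_m$. Moreover, $\alpha_m$ is the best exponent whenever $m(d-1)<L<(m+1)(d-1)$.

The proof is in Appendix D. It uses arms that load on a poorly covered direction with weights of order $\tau^{z_m}\ll\dots\ll\tau^{z_0}$. Each looks better than the previous one by about $\tau$. For each arm, a small change in the reward along that direction spoils all the later arms and barely affects this one. The adversary can hide the change with $\kappa\epsilon\approx\tau^{1/\alpha_m}$, so the list must contain every arm. Different directions are placed at different scales of coverage, and their counts add.

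**Corollary 3.1 (Matching the known-$\epsilon$ rate).** *With $m=\lceil\log_2\log N\rceil$, $N\geq 3$ and $\delta=1/N$, Algorithm 1 satisfies*
$$\mathrm{Risk}_N\le O\big(H^2d\sqrt{\kappa\epsilon}\big)+\tilde O\big(H^2d^{3/2}\sqrt{\kappa/N}\big).$$
*Conversely, fix $d\ge3$, $H$ and $b$. Suppose a learner has $\mathrm{Risk}_N\le(\log N)^b\sqrt{\kappa(\epsilon+1/N)}$ on all instances, for all $N\geq N_0$. Then its list size is at least $(1-o(1))(d-1)\log_2\log N$.*

The corruption term is the one that Zhang et al. (2021, Theorem 3.3) obtain when $\epsilon$ is known, including its dependence on $H$ and $d$.

## 4 Discussions and Conclusion

The cost of not knowing $\epsilon$ can be measured in policies. Fewer than $d$ leave a constant error, $d$ make the error vanish, and each further $d-1$ roughly halve the distance from the exponent to $1/2$. Several questions remain open.

1. When $L=(m+1)(d-1)$, we show that $\alpha_m$ is attainable and $\alpha_{m+1}$ is not. We do not determine the best exponent for these list sizes.
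2. We do not claim that the polynomial factors in $d$ and $H$ in Theorem 3.2 are optimal. Our results on list size are for fixed $d$ and growing $N$. When $d\gg\log N/\log\log N$, the sweep over $\epsilon$ is shorter than the list in Corollary 3.1.
3. Theorem 3.3 uses the freedom of $\nu$ to be any state-action distribution. We do not know whether the counts change when $\nu$ must come from a behavior policy.

# Appendices

## A Basics

**Lemma A.1.** *We have $\kappa\ge1$ and $\lambda_1\ge1/d$.*

*Proof.* The vector $w=\mu(\mathcal S)$ satisfies $\phi^\top w\equiv1$ and $\|w\|^2\le d$. So $w^\top\Sigma w=1$ for the feature covariance $\Sigma$ of any state-action distribution, including $\hat\Sigma$. ∎

**Lemma A.2 (Simulation).** *Suppose the law of one clean tuple is within total variation $q$ of a law $P^\circ$, and let $\epsilon>0$. Then some adversary makes the law of $D$ lie within total variation $q/\epsilon$ of $(P^\circ)^{\otimes N}$.*

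*Proof.* Couple each clean tuple, independently, with a draw from $P^\circ$ that differs from it with probability at most $q$. The adversary substitutes these draws if at most $\epsilon N$ of them differ, and otherwise does nothing. By Markov's inequality, the second case has probability at most $q/\epsilon$. ∎

## B Proof of the Upper Bound

### The good event

Let $\mathcal V$ be the class of functions
$$s\mapsto\operatorname{clip}_{[0,k]}\ \max_a\Big[\phi^\top w-\beta\big(\|M_1\phi\|+\|M_2\phi\|+\|M_3\phi\|^p\big)\Big],\qquad\phi=\phi(s,a),$$
with $k\in\{0,\dots,H-1\}$, $\|w\|\le HN$, $\|M_i\|_{\rm op}\le1$ and $p\in[1,2]$.

Every $\hat V_{h+1}$ used in a regression of Algorithm 1 belongs to $\mathcal V$. To see this, take $M_1=\Pi_j$, $M_2=(\zeta\Lambda_j^\dagger)^{1/2}$ and $M_3\in\{0,\lambda_j\Lambda_j^\dagger\}$, and use $\lambda_j\ge\zeta\ge1/N$ and (1). We work uniformly over $\mathcal V$ because the adversary can make $\hat V_{h+1}$ depend on all of the clean data.

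Let $\tilde\phi_i=\phi(\tilde s_i,\tilde a_i)$ and $\tilde\Sigma=\frac1N\sum_i\tilde\phi_i\tilde\phi_i^\top$, and define
$$\tilde g(V)=\frac1N\sum_i\tilde\phi_i\Big(\tilde r_i+V(\tilde s_i')-(\mathbb BV)(\tilde s_i,\tilde a_i)\Big).$$

**Lemma B.1.** *With probability at least $1-\delta$,*
$$\Sigma_\nu\preceq3(\tilde\Sigma+\zeta I)\qquad\text{and}\qquad\sup_{V\in\mathcal V}\|\tilde g(V)\|_{(\tilde\Sigma+\zeta I)^{-1}}\le H\sqrt{d\zeta}.$$

*Proof.* The first inequality holds with probability $1-\delta/2$ by Lemma E.2.

The map $(x,p)\mapsto x^p$ is 2-Lipschitz in each argument on $[0,1]\times[1,2]$. So for each $k$, members of $\mathcal V$ depend on $O(d^2)$ bounded parameters in an $O(\beta)$-Lipschitz way. Hence $\mathcal V$ has a $1/N$-net in the supremum norm whose log-cardinality is $O(d^2\log(2dHN))$.

For fixed $V$, the residuals in $\tilde g(V)$ are conditionally centered and bounded by $H$. Lemma E.1 and a union bound give, with probability $1-\delta/2$ and for all $V$ in the net,
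$$\|\tilde g(V)\|^2_{(\tilde\Sigma+I/N)^{-1}}=O\big(H^2d^2\log(2dHN/\delta)/N\big).$$
Moving to the nearest net point changes $\tilde g$ by at most $2/N$ in Euclidean norm, hence by at most $2/\sqrt N$ in the displayed norm. Since $\zeta\ge1/N$, the claim follows for large $C_0$. ∎

We work on this event for the rest of the appendix. At most $\epsilon N$ clean tuples were removed, so
$$\tilde\Sigma\preceq\hat\Sigma+\epsilon I.\tag{3}$$

### One run of value iteration

**Lemma B.2.** *Suppose $\lambda_j\ge\max(\epsilon,\zeta)$. Consider run $(j,\ell)$ of Algorithm 1, with bonus $\Gamma$. Let*
$$W=\mathbb E_{\mu_0}\hat V_1,\qquad u=\epsilon/\lambda_j,\qquad\eta=\beta u^{1/(1-z_\ell)}.$$
*Then for every $\tilde\pi$,*
$$J(\pi_{j,\ell})\ge W-H\eta,\qquad W\ge J(\tilde\pi)-2H\,\mathbb E_{d^{\tilde\pi}}\Gamma-H\eta.$$

*Proof.* Fix $h$. Write $V=\hat V_{h+1}$ and $w=\theta+\int V\,d\mu$. Then $\mathbb BV=\phi^\top w\in[0,H-h+1]$ and $\|w\|\le H\sqrt d$. Let
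$$g=\frac1N\sum_i\phi_i\big(r_i+V(s'_i)-\phi_i^\top w\big).$$
Every residual, clean or corrupted, has absolute value at most $H$. Hence $\|g-\tilde g(V)\|\le2H\epsilon$.

Since $\Lambda_j^\dagger\hat\Sigma=I-\Pi_j$, we have
$$\hat w_h-w=-\Pi_jw+\Lambda_j^\dagger\tilde g(V)+\Lambda_j^\dagger\big(g-\tilde g(V)\big).$$
By (3) and $\lambda_j\ge\max(\epsilon,\zeta)$, we have $\|\Lambda_j^\dagger\phi\|^2_{\tilde\Sigma+\zeta I}\le3\|\phi\|^2_{\Lambda_j^\dagger}$. Applying Cauchy–Schwarz to each of the three terms gives
$$|\phi^\top(\hat w_h-w)|\le H\sqrt d\,\|\Pi_j\phi\|+H\sqrt{3d\zeta}\,\|\phi\|_{\Lambda_j^\dagger}+2HuT_j\le\beta(Z_j+uT_j).$$

If $\ell=0$, use $uT_j\le u$. If $\ell\ge1$, use Young's inequality $uT_j\le T_j^{1/z_\ell}+u^{1/(1-z_\ell)}$. In both cases $|\phi^\top(\hat w_h-w)|\le\Gamma+\eta$. The clipping interval contains $\mathbb BV$, so
$$-2\Gamma-\eta\le\hat Q_h-\mathbb B\hat V_{h+1}\le\eta.\tag{4}$$

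For any policy $\pi$, telescoping gives the value difference identity of Cai et al. (2020):
$$W-J(\pi)=\sum_h\mathbb E_\pi\big[\hat V_h(s_h)-\hat Q_h(s_h,a_h)\big]+\sum_h\mathbb E_\pi\big[(\hat Q_h-\mathbb B\hat V_{h+1})(s_h,a_h)\big].$$
The first sum is nonnegative, and it vanishes for $\pi=\pi_{j,\ell}$. Both claims now follow from (4). ∎

### Choosing the run

**Proof of Theorem 3.2.** Put
$$K=9d\kappa,\qquad\gamma=\max\big\{(K\epsilon)^{\alpha_m},\sqrt{K\zeta}\big\}.$$
The gap never exceeds $H$, so we may assume $\gamma<1$.

*Choice of $j$.* Let $\lambda^*=\gamma^2/K$. Then $\lambda^*\ge\zeta$. Also $\lambda^*\ge\epsilon$, because $K\epsilon<1$ and $2\alpha_m<1$. By Lemma A.1, $\lambda_1\ge\lambda^*$. Let $j$ be the largest index with $\lambda_j\ge\lambda^*$.

Lemma B.1 and (3) give $\mathbb E_{d^{\tilde\pi}}[\phi\phi^\top]\preceq3\kappa(\hat\Sigma+2\lambda^*I)$. Therefore
$$\mathbb E_{d^{\tilde\pi}}(b_i^\top\phi)^2\le9\kappa\max(\lambda_i,\lambda^*)\quad\text{for every } i.$$
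Summing over eigendirections, we obtain
$$\mathbb E_{d^{\tilde\pi}}\|\Pi_j\phi\|^2\le K\lambda^*=\gamma^2,\qquad\mathbb E_{d^{\tilde\pi}}\|\phi\|^2_{\Lambda_j^\dagger}\le K,\qquad\mathbb E_{d^{\tilde\pi}}T_j^2\le K\lambda_j.$$
In particular, $\mathbb E_{d^{\tilde\pi}}Z_j\le2\gamma$.

*Choice of $\ell$.* Let $t=\sqrt{K\lambda_j}$, so that $t\ge\gamma=\gamma^{z_m}$. Let $\ell\in\{0,\dots,m-1\}$ be the least index with $t\ge\gamma^{z_{\ell+1}}$. If $j=1$, then $t\ge1$ by Lemma A.1, so $\ell=0$. Hence Algorithm 1 performs run $(j,\ell)$.

If $\ell\ge1$, then $t<\gamma^{z_\ell}$ by minimality. Since $1/z_\ell\le2$, Jensen's inequality gives $\mathbb E_{d^{\tilde\pi}}T_j^{1/z_\ell}\le t^{1/z_\ell}\le\gamma$. So in all cases
$$\mathbb E_{d^{\tilde\pi}}\Gamma\le3\beta\gamma.$$
By (1),
$$u=\frac{K\epsilon}{t^2}\le\gamma^{1/\alpha_m-2z_{\ell+1}}=\gamma^{1-z_\ell},$$
so $\eta\le\beta\gamma$. Lemma B.2 now gives
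$$J(\pi_{j,\ell})\ge W-H\beta\gamma,\qquad W\ge J(\tilde\pi)-7H\beta\gamma.\tag{5}$$
The gap is therefore at most $8H\beta\gamma=16H^2\sqrt d\,\gamma$. ∎

## C Proof of the Exact Floor

**Proof of Theorem 3.1(a).** Fix a maximizer $v$ in (2), which exists by continuity. Let $\tau=x/2$.

Take one state and $d$ actions with features $e_1,\dots,e_d$ and Bernoulli rewards. Let $\nu(i)\propto\tau^{2i}$. Let $P^\circ$ be the law of a tuple when the mean rewards are $v_1,\dots,v_d$.

In instance $j$, arm $i$ has mean $v_i$ for $i\le j$ and mean $0$ for $i>j$. The comparator always plays arm $j$, which is optimal. The contamination level is $\epsilon=2\tau\nu(j)$. Then $\kappa=1/\nu(j)$ and $\kappa\epsilon=x$.

The clean tuple law is within $\sum_{i>j}\nu(i)\le2\tau^2\nu(j)$ of $P^\circ$. By Lemma A.2, the adversary can bring the law of $D$ within $\tau$ of $(P^\circ)^{\otimes N}$.

Run the learner on data from $(P^\circ)^{\otimes N}$. Draw one arm from $d^\pi$ for each listed policy $\pi$, and call the resulting set $G$. A maximum of expectations is at most the expected maximum. So the best listed policy has expected value at most $H\,\mathbb E\max\{v_i:i\in G,\ i\le j\}$ in instance $j$.

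By (2), some $j$ has expected gap at least $Hc(d,L)$ on this data. The gap lies in $[0,H]$, so $\mathrm{Risk}_N\ge H(c(d,L)-\tau)$ in instance $j$. The instances do not depend on $N$, so one $j$ works for infinitely many $N$. ∎

**Proof of Theorem 3.1(b).** Run Algorithm 1 with $m=1$ and $\delta=1/N$. If it performs no run, return any policy. Otherwise let $W_i=\mathbb E_{\mu_0}\hat V_1\in[0,H]$ be the value from run $(i,0)$.

For each $i\in[d]$, let $Hv_i$ be the largest $W_{i'}$ among the performed runs with $i'\le i$, and let $\pi_i$ be the policy of that run. Then $0\le v_1\le\dots\le v_d\le1$. Draw $G$ from a minimizer in (2) for this $v$, and return $\{\pi_i:i\in G\}$. If $G$ is empty, return any policy.

Work on the event of Lemma B.1. Take $\gamma$ and $j$ from the proof of Theorem 3.2, where again we may assume $\gamma<1$. For $i\le j$ we have $\epsilon/\lambda_i\le\epsilon/\lambda_j\le\gamma$. Lemma B.2 and (5) give
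$$J(\pi_i)\ge Hv_i-H\beta\gamma\quad(i\le j),\qquad Hv_j\ge J(\tilde\pi)-7H\beta\gamma.$$
Every policy has nonnegative value. So the gap, averaged over $G$, is at most $Hc(d,L)+8H\beta\gamma$. The failure event adds at most $H/N$. ∎

**Proof of Theorem 3.1(c).** Write $v_0=0$ and $\Delta_i=v_i-v_{i-1}$. We call the bracketed expression in (2) the regret at $j$.

*Upper bound for $L=1$.* Let $c=(1-1/d)^d$. If $v_d\le c$, there is nothing to prove. Otherwise let $k$ be the first index with $v_k>c$. Select $k$ with probability $1-c/v_k$, and select each $i>k$ with probability $1-v_{i-1}/v_i$.

The ratios subtracted here have product $c/v_d\ge c$. Pad them with ones to $d$ terms. By the AM–GM inequality, the probabilities sum to at most $d(1-c^{1/d})=1$. The regret is at most $c$ for $j<k$, and it telescopes to $c$ for $j\ge k$.

*Lower bound for $L=1$.* Let $q=1-1/d$ and $v_i=q^{d-i}$. Draw $j$ with $\Pr(j\ge i)=q^{i-1}$. Every selection $i$ earns $v_i\Pr(j\ge i)=q^{d-1}$ on average. On the other hand,
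$$\mathbb Ev_j=\sum_i\Delta_iq^{i-1}=q^{d-1}+\frac{d-1}{d}\,q^{d-1}.$$
The average regret is therefore at least $q^d$.

*Upper bound for general $L$.* Let $R=1/L-1/d$ and $p_i=\Delta_i/(R+\Delta_i)$. By concavity and $\sum_i\Delta_i\le1$, we have $\sum_ip_i\le1/(R+1/d)=L$.

Use systematic sampling (Madow, 1949). Place consecutive half-open intervals of lengths $p_1,\dots,p_d$ in $[0,L)$. Select those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. Then $|G|\le L$, and
$$\Pr\big(G\cap\{i,\dots,j\}=\emptyset\big)=\Big(1-\sum_{k=i}^jp_k\Big)_+\le\prod_{k=i}^j(1-p_k).$$
Since $\Delta_i(1-p_i)=Rp_i$, the regret at $j$ is
$$\sum_{i\le j}\Delta_i\Pr\big(G\cap\{i,\dots,j\}=\emptyset\big)\le R\sum_{i\le j}p_i\prod_{k=i+1}^j(1-p_k)\le R.$$

*Lower bound for general $L$.* Let $v_i=i/d$ and let $j$ be uniform. We may assume $|G|=L$. The unselected indices form $L+1$ runs, possibly empty, whose lengths $n_k$ sum to $d-L$. By convexity, the average regret is
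$$\frac1{d^2}\sum_k\frac{n_k(n_k+1)}2\ge\frac{(d-L)(d+1)}{2d^2(L+1)}\ge\frac{d-L}{4dL}.\qquad∎$$

## D Proof of the Lower Bound on List Size

**Lemma D.1.** *Let $d\ge3$ and $1\le m'\le m$. Put*
$$n=m+1+(m'+1)(d-2),\qquad 0<\omega\le\frac1{8n},\qquad\tau=\omega^{2^{m+1}}.$$
*There are $n$ instances with a common feature map, each with $\kappa\le4\tau^{-3(d-1)}$. Each comes with a number $\Delta$ and is of one of two types:*

- *Type A: $\Delta=\rho/(16\omega)$ and $\kappa\epsilon\le24n\rho^2$, for some $\rho\in[\omega^{2^{m+1}-3},1]$.*
- *Type B: $\Delta=\tau/(16n)$ and $\kappa\epsilon\le16n\,\tau^{1/\alpha_{m'}}$.*

*For every $N$ and every learner with list size less than $n$, one of these instances has $\mathrm{Risk}_N\ge H\Delta/(4n)$.*

*Proof.* In this proof, $z_0,\dots,z_{m'}$ is the sequence (1) for the parameter $m'$.

**The MDP.** There are two states. The *decision state* is the initial state, and every transition leads to it. Its $n$ actions are called arms, and their features $y=(y_1,\dots,y_d)$ lie in the probability simplex. The actions at the *logging state* have features $e_1,\dots,e_d$, repeated as needed. All data is drawn at the logging state.

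Rewards are Bernoulli with mean
$$\tfrac12+\sum_{j\ge2}\vartheta_jy_j,\qquad|\vartheta_j|\le\tfrac12.$$
We call the $\vartheta_j$ slopes. Assumption 2.1 holds, with $\theta\in[0,1]^d$ and with $\mu$ equal to the all-ones vector at the decision state.

If $\nu$ puts mass $\nu_j$ on $e_j$, then the policy that always plays arm $y$ has
$$\kappa=\sum_jy_j^2/\nu_j.\tag{6}$$

The reference law $P^\circ$ has slopes $\vartheta_2=\tau$ and $\vartheta_j=0$ for $j\ge3$. Its logging distribution has $\nu_j=p_j:=\tau^{3(j-1)}$ for $j\ge2$, with the remaining mass on $e_1$. Every instance below has $\nu_1\ge1/2$.

**The arms.** For $0\le k\le m$, put
$$f_k=2^{k+1}-2,\qquad\rho_k=\omega^{f_m-m+k},\qquad t_k=\rho_k\,\omega^{-f_k},\qquad u_k=\omega^{2f_k}.$$
Then $t_0<\dots<t_{m-1}\le\omega$ and $t_m=1$. For $k<m$ we have $\omega^{2^{m+1}-3}\le\rho_k\le t_k$ and $u_k\ge\tau$. From $f_{k+1}=2f_k+2$ we also get
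$$u_kt_k^2=\rho_k^2,\qquad u_kt_k\le\rho_k,\qquad u_kt_{k+1}=\rho_k/\omega.\tag{7}$$

The arms, in order, are $A_0,\dots,A_{m-1},B_0,\dots,B_{n-m-1}$. Coordinates $y_j$ with $j\ge2$ that are not specified are zero, and $y_1$ makes the coordinates sum to one.

- Arm $A_k$ has $y_2=t_k/4$ and $y_3=\rho_k/4$.
- Arm $B_i$ has $y_2=\frac14+\frac i{8n}$ and carries a label $(j,\ell)$. The label of $B_0$ is $(2,0)$. The remaining labels run through $j=3,\dots,d$ and, within each $j$, through $\ell=m',m'-1,\dots,0$. An arm with label $(j,\ell)$ and $j\ge3$ also has $y_j=\tau^{z_\ell}/2$.

For each arm we build an instance in which it beats every other arm by at least $\Delta$. The comparator always plays this arm. We give an upper bound $q$ on the total variation between the clean tuple law and $P^\circ$, and we set $\epsilon=2nq$.

**The instance for $A_k$.** Take $\vartheta_2=-u_k/2$, and $\vartheta_j=-1/2$ for $j\ge3$. Change the reference logging distribution by moving mass $u_kp_2$ from $e_1$ to $e_3$.

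By (7), the reward of $A_k$ is at least $\frac12-\rho_k/4$. Every earlier arm has $y_3\ge\rho_k/(4\omega)$, and every later arm has $y_2\ge t_{k+1}/4$. By (7) again, all these arms have reward at most $\frac12-\rho_k/(8\omega)$. So the gap is at least $\rho_k/(16\omega)$.

By (6), (7) and $t_k^2\ge p_2$,
$$\kappa\le2+\frac{t_k^2}{p_2}+\frac{\rho_k^2}{u_kp_2}\le\frac{4t_k^2}{p_2}.$$
The total variation is at most
$$u_kp_2+p_2\Big(\frac{u_k}2+\tau\Big)+\frac12\sum_{j\ge3}p_j\le3u_kp_2=:q.$$
Hence $\kappa\epsilon\le24n\rho_k^2$, and the instance is of type A.

**The instance for $B_i$ with label $(j,\ell)$.** Keep the reference logging distribution. Let $u=\tau^{1-z_{\ell-1}}$ if $\ell\ge1$, and $u=0$ if $\ell=0$. Starting from the reference slopes, lower $\vartheta_j$ by $u/2$, and set $\vartheta_{j'}=-1/2$ for all $j'>j$. Compare the rewards with their reference values $\frac12+\tau y_2$.

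- Arm $B_i$ loses nothing if $\ell=0$. Otherwise it loses $\tau^{1+z_\ell-z_{\ell-1}}/4$. Since $z_\ell-z_{\ell-1}\ge2^{-m}$, this is at most $\tau\omega^2/4\le\tau/(16n)$.
- Every earlier arm starts at least $\tau/(8n)$ below $B_i$, and no arm gains.
- Every later arm starts at most $\tau/8$ above $B_i$ and loses at least $\tau/4$. Indeed, a later arm with the same $j$ has $y_j\ge\tau^{z_{\ell-1}}/2$, and one with $j'>j$ has $y_{j'}\ge\tau/2$.

So the gap is at least $\tau/(16n)$.

For every label we have $\tau^{2z_\ell}/p_j\ge1/p_2$. Thus (6) gives
$$\kappa\le2+\frac1{p_2}+\frac{\tau^{2z_\ell}}{p_j}\le\frac{4\tau^{2z_\ell}}{p_j}.$$
The total variation is at most $q:=p_j(u+\tau^3)$. By (1), $\tau^{2z_\ell}u\le\tau^{1/\alpha_{m'}}$. Also $\tau^3\le\tau^{1/\alpha_{m'}}$. Hence $\kappa\epsilon\le16n\tau^{1/\alpha_{m'}}$, and the instance is of type B.

In both types, $\kappa\le4/p_d$ and $0<\epsilon\le6n\tau^3<1$.

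**Counting.** Say that a list *misses* an arm if every listed policy $\pi$ gives that arm probability at most $1/2$ under $d^\pi$. A policy gives probability more than $1/2$ to at most one arm. So a list of fewer than $n$ policies misses some arm.

On data from $(P^\circ)^{\otimes N}$, some fixed arm is therefore missed with probability at least $1/n$. In the instance for that arm, Lemma A.2 gives an adversary under which it is missed with probability at least $1/n-q/\epsilon=1/(2n)$. The gap is then at least $H\Delta/2$. The gap is never negative, because the comparator is optimal. ∎

**Proof of Theorem 3.3.** Part (a) with $m=1$ follows from Theorem 3.1(a) and (c). For the other cases we apply Lemma D.1 as follows.

- For (a) with $m\ge2$, take $m'=m-1$ and $\alpha=\alpha_m$. Then $n=m(d-1)+1$.
- For (b), take $m'=m$ and any $\alpha>\alpha_m$. Then $n=(m+1)(d-1)$.

In both cases $L<n$, $\alpha\ge\alpha_m$ and $\alpha>\alpha_{m'}$. For each $\omega$, one of the $n$ instances has $\mathrm{Risk}_N\ge H\Delta/(4n)$ for infinitely many $N$.

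Note that $1-2\alpha_m=1/(2^{m+1}-1)$. Up to positive factors that do not depend on $\omega$, the ratio $\Delta/(\kappa\epsilon)^\alpha$ is at least
$$\frac{\rho^{1-2\alpha_m}}{\omega}\ge\omega^{-2/(2^{m+1}-1)}\quad\text{in type A},\qquad\qquad\tau^{1-\alpha/\alpha_{m'}}\quad\text{in type B}.$$
Both tend to infinity as $\omega\to0$. So the learner does not have exponent $\alpha$. ∎

**Proof of Corollary 3.1.** For the upper bound, if $\epsilon<1/N$ then no tuple is changed, and we apply Theorem 3.2 with $\epsilon=0$. Otherwise $9d\kappa\epsilon\ge1/N$. Since $\frac12-\alpha_m\le2^{-m-1}\le1/(2\log N)$, we get
$$(9d\kappa\epsilon)^{\alpha_m}\le e^{1/2}\sqrt{9d\kappa\epsilon}.$$
Theorem 3.2 gives the bound, and the failure event adds at most $H/N$.

For the lower bound, fix $\xi\in(0,1)$. Apply Lemma D.1 with
$$m=m'=\lfloor(1-\xi)\log_2\log N\rfloor,\qquad\tau=N^{-1/(3d)}.$$
Then $n=(m+1)(d-1)$ and $1/\omega\ge\exp\big((\log N)^\xi/(6d)\big)$. So $\omega\le1/(8n)$ for large $N$.

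In every instance, $\Delta\ge\tau/(16n)$ and $\sqrt{\kappa/N}\le2\tau^{3/2}\le2\tau\omega$. Also $\tau^{1/(2\alpha_m)}\le\tau\omega$. Hence instances of both types satisfy
$$\sqrt{\kappa(\epsilon+1/N)}=O\big(n^{3/2}\omega\Delta\big).$$
A learner with fewer than $n$ policies therefore has, on one of them,
$$\frac{\mathrm{Risk}_N}{\sqrt{\kappa(\epsilon+1/N)}}=\Omega\Big(\frac1{n^{5/2}\omega}\Big).$$
This exceeds $(\log N)^b$ for large $N$. So the list size is at least $n\ge(1-\xi)(d-1)\log_2\log N$ for all large $N$. Since $\xi$ was arbitrary, the claim follows. ∎

## E Technical Lemmas

**Lemma E.1 (Self-normalized concentration; Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $\phi_i\in\mathbb R^d$ be predictable with $\|\phi_i\|\le1$. Let $\xi_i$ be adapted, conditionally centered and conditionally $\sigma$-subgaussian. With probability at least $1-\delta$,*
$$\Big\|\sum_{i\le N}\phi_i\xi_i\Big\|^2_{(I+\sum_i\phi_i\phi_i^\top)^{-1}}\le\sigma^2\big(d\log(1+N)+2\log(1/\delta)\big).$$

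**Lemma E.2 (Concentration of covariances; Zanette et al., 2021, as restated by Zhang et al., 2021).** *Let $\phi_1,\dots,\phi_N\in\mathbb R^d$ be i.i.d. with $\|\phi_i\|\le1$ and second moment $\Sigma$. There is an absolute constant $C$ such that, if $\lambda\ge Cd\log(2N/\delta)$, then with probability at least $1-\delta$,*
$$\tfrac13(N\Sigma+\lambda I)\preceq\sum_i\phi_i\phi_i^\top+\lambda I\preceq\tfrac53(N\Sigma+\lambda I).$$
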